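# The Kernel Width Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an exact kernel machine can change with its width. For the Laplace and Gaussian kernels, on any $N$ points in any dimension, a small change of the widths is a small relative perturbation of the regularized kernel matrix once its rows and columns are suitably rescaled. It follows that polylogarithmically many fits per octave, at widths chosen before seeing the data, give the predictor and marginal likelihood at every width, and hence a certified global optimum. We also show that the worst-case speed of the fitted values in the log-width is $(\log N)^{2+o(1)}$. The corresponding speed is $\Theta(\log N)$ for Matérn kernels and polynomial in $N$ for a sum of two Gaussians.

## 1 INTRODUCTION

The width of a kernel is usually selected by refitting the model on a grid, or by climbing a marginal likelihood that may have several modes [Warnes and Ripley, 1987]. Neither procedure says what happens at the widths that were not tried. Balog et al. [2016] addressed this with the Mondrian kernel. The inverse width of the Laplace kernel is the lifetime of a Mondrian process, so a single collection of growing trees supplies features for all widths. Their sweep follows a random approximation, whose kernel error decays as the inverse square root of the number of trees. They left other kernels for future work.

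We show that all widths of the *exact* model can be obtained for little more than the price of one. This is not explained by the smoothness of the kernel in its width. Perturbing the entries of an $N\times N$ matrix by $\varepsilon$ can move its eigenvalues by $N\varepsilon$, and we exhibit a smooth kernel whose fits change abruptly across a polynomially narrow range of widths. We prove that the Laplace and Gaussian kernels never behave in this way. The proof uses random partitions, although the resulting algorithm is deterministic.

Our contributions are:

- a rescaling theorem that compares kernel matrices at nearby widths, with no dependence on the dimension, radius or distribution of the data (Section 3);
- a procedure that recovers the whole width path, and certifies a best width, from polylogarithmically many fits per octave (Section 4); and
- a lower bound showing that the $\log^2N$ in the rescaling theorem is optimal up to powers of $\log\log N$, together with a comparison to other kernels (Section 5).

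## 2 KERNELS WITH A LIFETIME

### 2.1 TERMINOLOGY

For *lifetimes* (inverse widths) $\lambda_1,\dots,\lambda_D>0$, let
$$k_\lambda(x,x')=\exp\Big(-\sum_{d=1}^D\lambda_d|x_d-x'_d|^{e}\Big).$$
This is the Laplace kernel for $e=1$ and the Gaussian kernel for $e=2$. A scalar $\lambda$ means that all lifetimes are equal. We use the same formula for complex lifetimes.

Fix $N\ge2$ inputs, with repetitions allowed, labels $y\in\mathbb R^N$, and a ridge $0<\delta^2\le1$. Let $K(\lambda)$ be the kernel matrix and $A(\lambda)=K(\lambda)+\delta^2I$. The ridge predictor and the log marginal likelihood (up to a constant) are
$$f_\lambda(x)=\sum_i k_\lambda(x,x_i)\,[A(\lambda)^{-1}y]_i,\qquad \mathcal L(\lambda)=-\tfrac12y^TA(\lambda)^{-1}y-\tfrac12\log\det A(\lambda).$$

Matrix norms are operator norms, $\circ$ is the entrywise product, and $\|a\|_A^2=a^*Aa$. Throughout,
$$L=\log(N/\delta^2),\qquad T=C_0\,L\log N,$$
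where $C_0$ is a sufficiently large absolute constant.

### 2.2 A COMMON FORM

Both kernel matrices can be written as
$$K_{ij}=\exp(-|u_i-u_j|^2)\tag{1}$$
for points $u_i$ in a Euclidean space. For the Gaussian kernel, take $u_i=(\sqrt{\lambda_d}\,x_{id})_d$. For the Laplace kernel, use one coordinate for each gap between consecutive data values along each axis $d$. This coordinate of $u_i$ is $(\lambda_d\times\text{gap length})^{1/2}$ if the gap lies to the left of $x_{id}$, and zero otherwise.

For a complex symmetric matrix $Z$, put
$$K^Z_{ij}=\exp\big(-(u_i-u_j)^T(I+Z)(u_i-u_j)\big).$$
Replacing each $\lambda_d$ by $\lambda_d(1+\zeta_d)$ corresponds to a diagonal $Z$ with $\|Z\|=\max_d|\zeta_d|$. A general $Z$ also covers changes of the Mahalanobis metric in a Gaussian kernel.

## 3 CHANGING THE WIDTH

### 3.1 RESCALING

One might hope that nearby lifetimes give spectrally close matrices $A(\lambda)$. In high dimension this fails. Take $n=N/2$ copies of the origin and $n$ standard basis vectors. Let $a$ equal $-e^{-1}n^{-1/2}$ on the former and $n^{-1/2}$ on the latter. For both kernels,
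$$a^TK(\lambda)a=n(e^{-\lambda}-e^{-1})^2+1-e^{-2\lambda}.$$
Thus $a^TA(\lambda)a$ doubles when $\lambda$ moves away from $1$ by $\mathcal O(N^{-1/2})$. Our main result says that a diagonal rescaling removes every obstruction of this kind.

**Theorem 1 (Rescaling).** *Let $K$ be as in (1) and $A=K+\delta^2I$. There are linear functions $g_1(Z),\dots,g_N(Z)$, real for real $Z$ and satisfying $|g_i(Z)|\le T\|Z\|$, such that with $W=\operatorname{diag}(e^{g_i(Z)})$,*
$$\big\|A^{-1/2}\,(WK^ZW-K)\,A^{-1/2}\big\|\le T\|Z\|\qquad\text{whenever }\|Z\|\le1/T.$$

*Proof.* Given in Supplement A. ∎

The rescaling is explicit. Let $c(u)$ be the data point nearest to $u$, with ties broken by index. Let $\xi$ be a standard Gaussian vector, and take $r^2$ of order $L$. Then $g_i(Z)=g(u_i)$, where
$$g(u)=\mathbb E\big[(\tilde u-c(\tilde u))^TZ(\tilde u-c(\tilde u))\big]-r^2\operatorname{tr}Z,\qquad\tilde u=u+r\xi.\tag{2}$$
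Up to a constant, this is the mean quantization error of a randomly shifted Voronoi partition.

### 3.2 COMPLEX LIFETIMES

**Proposition 1 (Zero-free sector).** *Let $\theta=1/(8T)$. If $z_1,\dots,z_D$ are non-zero and $|\arg z_d|\le\theta$ for all $d$, then $A(z)$ is invertible and*
$$\|A(z)^{-1}\|\le3/\delta^2,\qquad|\log\det A(z)|\le6NL.$$
*Here the logarithm is the holomorphic branch that is real at positive lifetimes.*

*Proof.* Apply Theorem 1 at $\lambda_d=|z_d|$, so that $\|Z\|\le\theta$. Then $WA(z)W=A^{1/2}(I+E)A^{1/2}$ with
$$\|E\|\le\tfrac18+\|W^2-I\|\le\tfrac18+e^{1/4}-1<\tfrac12 .$$
Hence $\|A(z)^{-1}\|\le2e^{1/4}/\delta^2\le 3/\delta^2$. Moving the arguments continuously from zero to $\arg z_d$ gives
$$\log\det A(z)=\log\det A+\operatorname{tr}\log(I+E)-2\sum_ig_i .$$
These three terms have modulus at most $2NL$, $N\log2$ and $N/4$. ∎

## 4 FAST KERNEL WIDTH LEARNING

### 4.1 RIDGE REGRESSION

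**Theorem 2 (All widths from few fits).** *Given $N$, $\delta$, an accuracy $\varepsilon\in(0,\frac12)$ and a range $[\Lambda_0,\Lambda_1]\subset(0,\infty)$, there are*
$$J=\mathcal O\Big(\big(1+T\log\tfrac{\Lambda_1}{\Lambda_0}\big)\log\tfrac1\varepsilon\Big)$$
*scalar lifetimes $\lambda^{(j)}$ and weights $w_j(\lambda)$ with the following property. For both kernels, every dimension, every data set of size $N$ and every $\lambda\in[\Lambda_0,\Lambda_1]$,*
$$\Big\|A(\lambda)^{-1}-\sum_jw_j(\lambda)A(\lambda^{(j)})^{-1}\Big\|\le\frac{\varepsilon}{\delta^2},$$
$$\sup_{x\in\mathbb R^D}\Big|f_\lambda(x)-\sum_jw_j(\lambda)f_{\lambda^{(j)}}(x)\Big|\le\frac{\varepsilon\sqrt N\,|y|}{\delta^2},$$
$$\Big|\mathcal L(\lambda)-\sum_jw_j(\lambda)\mathcal L(\lambda^{(j)})\Big|\le\varepsilon\Big(\frac{|y|^2}{2\delta^2}+NL\Big).$$

*Proof.* We use the following bound [Trefethen, 2013, Theorem 8.2]. Suppose a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $4$. Then its interpolant at $n+1$ Chebyshev points has error at most $\frac43B\,4^{-n}$ on $[-1,1]$.

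Put $t=\log\lambda$ and cut the range into intervals of length at most $\theta$. The corresponding ellipses lie in the strip $|\operatorname{Im}t|\le\theta$. In this strip Proposition 1 applies and $|k_{e^t}|\le1$. The three functions in the statement are therefore bounded there by $3/\varepsilon$ times the respective right-hand sides. Interpolate on each interval with $n=\lceil\log_4(4/\varepsilon)\rceil$, treating the matrix by testing it against pairs of unit vectors. ∎

**Algorithm 1** Certified width selection

1. Cut $[\log\Lambda_0,\log\Lambda_1]$ into intervals of length at most $\theta$.
2. Fit the model at the Chebyshev points of each interval.
3. Interpolate $\mathcal L$ by a polynomial on each interval.
4. Return a maximizer of this piecewise polynomial.

With $\varepsilon\le\eta/(|y|^2/\delta^2+2NL)$, the returned lifetime has log marginal likelihood within $\eta$ of the global maximum over the range. If $|y|$, $1/\delta$ and $1/\eta$ are polynomially bounded in $N$, this takes $\mathcal O(\log^3N)$ fits per octave, all of which can run in parallel.

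Theorem 2 also yields the validation predictions at every width. It yields the leave-one-out residuals $[A^{-1}y]_i/[A^{-1}]_{ii}$ as well, since their denominators are at least $\frac12$.

### 4.2 SUPPORT VECTOR MACHINES

The rescaling remains useful when the solution is not analytic in the width. For labels $y_i=\pm1$, the optimal value of the SVM without offset and with cost $\delta^{-2}$ is
$$V(\lambda)=\max_{0\le\alpha_i\le\delta^{-2}}\ \sum_i\alpha_i-\tfrac12(y\circ\alpha)^TK(\lambda)(y\circ\alpha).$$

**Proposition 2.** *For any two vectors of lifetimes,*
$$|\log V(\lambda)-\log V(\lambda')|\le6T\max_d|\log(\lambda_d/\lambda_d')|.$$

*Proof.* Let $\alpha$ be optimal at $\lambda$, and write $S=\sum_i\alpha_i$ and $Q=(y\circ\alpha)^TK(y\circ\alpha)$. Shrinking $\alpha$ cannot increase the objective, so $Q\le S$ and $S\le2V(\lambda)$. The constraints give $\delta^2|\alpha|^2\le S$.

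Let $Z$ correspond to $\lambda'$ and suppose that $t=T\|Z\|\le1$. The vector $e^{-t}W\alpha$ is feasible, so Theorem 1 gives
$$V(\lambda')\ge(1-2t)S-\tfrac12\big(Q+t(Q+S)\big)\ge(1-6t)V(\lambda).$$
Subdivide the segment from $\log\lambda$ to $\log\lambda'$, let the step tend to zero, and exchange the roles of $\lambda$ and $\lambda'$. ∎

## 5 SPEED OF THE PATH

In this section $\delta=1$ and $\lambda$ is scalar. The fitted values are then $y-A(\lambda)^{-1}y$. Define the *speed* of a kernel family as
$$\mathcal S(N)=\sup\Big\|\frac{\mathrm d}{\mathrm d\log\lambda}A(\lambda)^{-1}\Big\|,$$
where the supremum is over all dimensions, all sets of $N$ inputs and all $\lambda>0$.

### 5.1 LAPLACE AND GAUSSIAN KERNELS

Equidistant points give speed of order $\log N$, so the second logarithm in $T$ might look like an artifact of the proof. It is necessary.

**Theorem 3 (Speed).** *There are absolute constants $c_1,c_2>0$ such that, for both the Laplace and the Gaussian kernel and all large $N$,*
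$$c_1\frac{\log^2N}{(\log\log N)^3}\le\mathcal S(N)\le c_2\log^2N.$$

*Proof.* Proposition 1 and Cauchy's estimate give $\mathcal S(N)\le24T$. The lower bound is given in Supplement B. ∎

Hence $T$ in Theorem 1, and the angle on which the bounds of Proposition 1 hold, are optimal at $\delta=1$ up to a factor $\mathcal O((\log\log N)^3)$.

Theorem 3 also determines the resolution that grid search needs. Call a grid of log-lifetimes *$\varepsilon$-safe* if rounding to the nearest grid point changes $A^{-1}$ by at most $\varepsilon$ on every data set of size $N$.

**Proposition 3.** *For $\varepsilon\le(\log\log N)^{-7}$, the largest $\varepsilon$-safe spacing is $\varepsilon(\log N)^{-2+o(1)}$.*

*Proof.* Spacing $\varepsilon/\mathcal S$ is safe. Conversely, choose data and a unit vector $y$ such that $\varphi(t)=y^TA(e^t)^{-1}y$ has $|\varphi'|\ge\mathcal S/2$ at some point. Rescaling the data moves this point to any given grid point.

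Cauchy's estimate gives $|\varphi''|=\mathcal O(T^2)$, and Theorem 3 gives $\varepsilon=o(\mathcal S^2/T^2)$. So $|\varphi'|\ge\mathcal S/4$ on an interval of length $5\varepsilon/\mathcal S$ starting at that grid point. Across this interval $\varphi$ changes by more than $\varepsilon$. No gap of a safe grid can therefore exceed $10\varepsilon/\mathcal S$. ∎

### 5.2 OTHER KERNELS

Write $d(x,x')=|x-x'|^2/2$. The Matérn kernel of smoothness $\nu$ is $k_\lambda=\mathbb E\,e^{-\lambda d/G}$ with $G\sim\operatorname{Gamma}(\nu,1)$. It is more stable than the Gaussians that it mixes.

**Proposition 4.** *For the Matérn kernel and changes $\lambda\mapsto\lambda(1+\zeta)$, Theorem 1 holds with $W=I$ and $T=C_\nu L$. Proposition 1 and Theorem 2 hold with this $T$, and $\mathcal S(N)=\Theta(\log N)$.*

*Proof.* A change of variables and analytic continuation give, for $|\zeta|\le\frac12$,
$$k_{\lambda(1+\zeta)}-k_\lambda=\mathbb E\big[\big((1+\zeta)^\nu e^{-\zeta G}-1\big)e^{-\lambda d/G}\big].$$
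The scalar weight is $\mathcal O_\nu(|\zeta|(1+G)e^{|\zeta|G})$, and each matrix $[e^{-\lambda d/G}]$ is positive semidefinite with norm at most $N$.

For a large enough constant $C'_\nu$, the event $G>C'_\nu L$ contributes norm at most $|\zeta|\delta^2$. On its complement the weight is $\mathcal O_\nu(L|\zeta|)$ when $|\zeta|\le1/(C'_\nu L)$. By Cauchy–Schwarz, this part contributes $\mathcal O_\nu(L|\zeta|)\|a\|_K\|b\|_K$ when tested against vectors $a,b$. This proves the first claim, and the proofs of Proposition 1 and Theorem 2 carry over.

For the lower bound, take equidistant points with $k_\lambda=1/N$ between distinct points. Then $A$ has the eigenvalue $2+(N-1)k_\lambda$ on constant vectors. The exponential tail of the Matérn kernel gives $|\mathrm d\log k_\lambda/\mathrm d\log\lambda|=\Theta(\log N)$. ∎

Mixing can also destroy stability.

**Proposition 5.** *The kernel $\frac12(e^{-\lambda d}+e^{-2\lambda d})$ has $\mathcal S(4n)=\Omega(n^{1/4})$.*

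*Proof.* Let $\varepsilon=n^{-1/4}$ and take four groups of $n$ points. A point $x$ in group $i$ has first coordinate $\varepsilon e^{-i}$. It has one further non-zero coordinate, used by no other point and chosen so that $|x|^2=2i$.

On vectors that are constant within groups, $A$ acts as $nM(\lambda)$ plus a diagonal matrix with entries in $[1,2]$. Here
$$M(\lambda)=\frac12\sum_{s=1}^2\sum_{t\ge0}\frac{(s\lambda\varepsilon^2)^t}{t!}\,v_{s\lambda+t}v_{s\lambda+t}^T,\qquad v_a=(e^{-ai})_{i=1}^4 .$$

At $\lambda=1$ the four vectors with $t\le1$ span only three dimensions, so the least eigenvalue of $nM$ is $\mathcal O(n\varepsilon^4)=\mathcal O(1)$. At $\lambda=1+h$ their Vandermonde determinant has order $h$, so the least eigenvalue is $\Omega(n\varepsilon^2h^2)$. Take $h$ to be a large constant multiple of $\varepsilon$. The norm of $A^{-1}$ on this subspace then drops by a constant between $1$ and $1+h$. ∎

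## 6 RELATED WORK

The width sweep of Balog et al. [2016] was carried over to a rotation-invariant kernel by Osborne and O'Reilly [2025]. O'Reilly and Tran [2022] identified the kernels that arise from Mondrian-type processes with oblique cuts. These methods work with random approximations of the kernel.

Wang et al. [2007] trace SVM solutions along a kernel parameter. Giesen et al. [2014] compute approximate paths with guarantees whose constants depend on the problem instance. Ndiaye et al. [2019] construct safe grids for the regularization parameter. The stability bounds of Christmann et al. [2017] measure kernel changes in the supremum norm and deteriorate polynomially as the regularization decreases. Comparisons of reproducing kernel norms across widths [Steinwart et al., 2006, Bull, 2011] have dimension-dependent constants. Section 3.1 shows that some such dependence is unavoidable without rescaling.

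Kressner et al. [2020] and Khan and Saibaba [2024] build low-rank approximations of kernel matrices that are valid over a range of hyperparameters, the latter using Chebyshev interpolation. We interpolate the inverse and make no rank assumption, which requires locating its poles.

Several of our tools are classical. Using a zero-free region to control a partition function goes back to Yang and Lee [1952], and Barvinok [2016] develops its algorithmic use. The tensor and Fock space expansions of the Gaussian kernel appear in Steinwart et al. [2006]. Localizing Euclidean problems by random partitions is standard in metric embedding [Charikar et al., 1998]. To our knowledge, the rescaling theorem and the exponent in Theorem 3 have not been published before.

## 7 CONCLUSION

Cheap access to all widths, which motivated the Mondrian kernel, is a property of the exact Laplace, Gaussian and Matérn models on every data set. For the first two, the path can move at speed $(\log N)^{2+o(1)}$ and no faster.

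We have not optimized the constants or tested Algorithm 1 empirically. The exact power of $\log\log N$ in Theorem 3 remains open. So does the optimal number of fits in Theorem 2, since our lower bound concerns speed and grid search.

---

# Supplementary material

## A Proof of Theorem 1

Write $K=H\circ H$ with $H_{ij}=e^{-|u_i-u_j|^2/2}$. One factor will localize the problem to small balls. The other will absorb the perturbation inside each ball.

**Definition 1.** For a function on $\{|u|,|v|\le r\}$ of the form
$$p(u,v)=\sum_{k,l\ge0}(u^{\otimes k})^TP_{kl}\,v^{\otimes l},$$
with complex matrices $P_{kl}$, let $\|p\|_r$ be the infimum of $\sum_{k,l}r^{k+l}\|P_{kl}\|$ over all such representations.

Multiplying two series takes Kronecker products of their coefficients. Hence $\|pp'\|_r\le\|p\|_r\|p'\|_r$, and so $\|e^p-1\|_r\le e^{\|p\|_r}-1$.

**Lemma 1.** *Let $u_1,\dots,u_n$ have norm at most $\rho$, let $r^2\ge2\rho^2$, and let $\tau\ge ne^{\rho^2}2^{-r^2}$. For every $k\ge0$,*
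$$\big[H_{ij}\langle u_i,u_j\rangle^k\big]\preceq r^{2k}(H+\tau I).\tag{3}$$
*Consequently, for all $a,b\in\mathbb C^n$,*
$$\big|a^*[H_{ij}\,p(u_i,u_j)]\,b\big|\le\|p\|_r\,\|a\|_{H+\tau I}\,\|b\|_{H+\tau I}.$$

*Proof.* Expand $H=\sum_{t\ge0}H^{(t)}$ into the positive semidefinite matrices
$$H^{(t)}_{ij}=e^{-(|u_i|^2+|u_j|^2)/2}\langle u_i,u_j\rangle^t/t! .$$
The left side of (3) equals $\sum_t\frac{(t+k)!}{t!}H^{(t+k)}$. The terms with $t+k\le r^2$ sum to at most $r^{2k}H$.

The remaining terms form a positive semidefinite matrix. With $X$ Poisson of mean $|u_i|^2$, its $i$-th diagonal entry is
$$|u_i|^{2k}\,\mathbb P(X>r^2-k)\le\rho^{2k}2^{k-r^2}\,\mathbb E2^X\le r^{2k}2^{-r^2}e^{\rho^2}.$$
Bounding its norm by its trace proves (3).

Write $H_{ij}=\langle\phi_i,\phi_j\rangle$. The $(k,l)$ term of $p$ contributes
$$\Big\langle\sum_ia_i\,\phi_i\otimes u_i^{\otimes k},\ (I\otimes P_{kl})\sum_jb_j\,\phi_j\otimes u_j^{\otimes l}\Big\rangle .$$
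By (3), the two sums have norms at most $r^k\|a\|_{H+\tau I}$ and $r^l\|b\|_{H+\tau I}$. Summing over $k$ and $l$ finishes the proof. ∎

The term $u^TZu$ can have a large $\|\cdot\|_r$ norm in high dimension. The next lemma shows that the single function (2) compensates for it near every data point.

**Lemma 2.** *Let $g$ be as in (2) and put*
$$p(u,v)=g(u)+g(v)-(u-v)^TZ(u-v).$$
*With the origin placed at any data point, both $|g(0)|$ and $\|p\|_r$ are at most $C_1r^2\|Z\|\log N$, where $C_1\ge 1$ is an absolute constant.*

*Proof.* Definition (2) does not depend on the choice of origin. Expanding it gives $g(u)=u^TZu-h(u)$, where
$$h(u)=\mathbb E\,h_0(u+r\xi),\qquad h_0(u)=2u^TZc(u)-c(u)^TZc(u).$$
Therefore $p(u,v)=2u^TZv-h(u)-h(v)$ and $g(0)=-h(0)$. The first term of $p$ has norm at most $2r^2\|Z\|$, so it suffices to bound $\|h\|_r$.

Let $X$ be the maximum of $|\langle\xi,w\rangle|/|w|$ over the non-zero vectors $w$ among $u_j$, $(\operatorname{Re}Z)u_j$ and $(\operatorname{Im}Z)u_j$. There are at most $3N$ of them, so the Gaussian tail bound gives $\mathbb EX^4=\mathcal O(\log^2N)$.

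Since the origin is a data point, $c=c(r\xi)$ satisfies $|r\xi-c|\le|r\xi|$. Thus $|c|^2\le2r\langle\xi,c\rangle$, and $|c|\le2rX$. It follows that
$$|h_0(r\xi)|\le4rX\|Z\||c|+\|Z\||c|^2\le12r^2X^2\|Z\|.$$

Let $\hat h_\alpha$ be the coefficients of $h_0(r\xi)$ in the orthonormal Hermite basis, indexed by multi-indices $\alpha$. A Gaussian change of measure and the Hermite generating function give
$$h(u)=\mathbb E\big[h_0(r\xi)\,e^{\langle\xi,u\rangle/r-|u|^2/(2r^2)}\big]=\sum_\alpha\hat h_\alpha\frac{(u/r)^\alpha}{\sqrt{\alpha!}} .$$
The symmetric tensor representing the degree-$k$ part has squared Euclidean norm $\sum_{|\alpha|=k}|\hat h_\alpha|^2/(r^{2k}k!)$. By Cauchy–Schwarz and Parseval's identity,
$$\|h\|_r\le\Big(\sum_k\frac1{k!}\Big)^{1/2}\big(\mathbb E|h_0(r\xi)|^2\big)^{1/2}=\mathcal O(r^2\|Z\|\log N).\qquad∎$$

*Proof of Theorem 1.* Set
$$\rho^2=4\log(8N^{3/2}/\delta^2),\qquad r^2=2\rho^2,\qquad T_1=C_1r^2\log N .$$
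Then $T_1\ge1$ and $r^2\le36L$. Also $Ne^{\rho^2}2^{-r^2}\le Ne^{-\rho^2/4}\le\delta^2/8$, so Lemma 1 applies with $\tau=\delta^2/8$.

Suppose that $\|Z\|\le1/(2T_1)$, and put $B_{ij}=H_{ij}(e^{p(u_i,u_j)}-1)$. Then
$$WK^ZW-K=H\circ B.$$
Since $|g(u_i)|\le\frac12$ and $\|Z\|\le\frac12$, we have $|B_{ij}|\le e+1\le4$.

We now localize the factor $H$. Let $\gamma_i$ be the density of $u_i+\xi/2$, so that $H_{ij}=\int\sqrt{\gamma_i\gamma_j}$. Define
$$\chi_i(w)=\sqrt{\gamma_i(w)}\;\mathbf 1\{|u_i-c(w)|\le\rho\},\qquad\tilde H_{ij}=\int\chi_i\chi_j .$$
If $c(u_i+\xi/2)=u_j$, then $\langle\xi,u_j-u_i\rangle\ge|u_j-u_i|^2$. By a union bound, the indicator vanishes with $\gamma_i$-probability at most $Ne^{-\rho^2/2}$. Cauchy–Schwarz then gives
$$0\le H_{ij}-\tilde H_{ij}\le2\sqrt N\,e^{-\rho^2/4}=\delta^2/(4N).$$
Consequently
$$\|(H-\tilde H)\circ B\|\le\delta^2,\qquad\tilde H\circ H+\tau I\preceq A.\tag{4}$$

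For each $w$, the vector $\chi(w)$ is supported on points within distance $\rho$ of the data point $c(w)$. Place the origin there. Lemma 2 gives $\|e^p-1\|_r\le e^{1/2}-1\le1$. Applying Lemma 1, then Cauchy–Schwarz and (4), we obtain
$$|a^*(\tilde H\circ B)b|\le\int\|\chi(w)\circ a\|_{H+\tau I}\,\|\chi(w)\circ b\|_{H+\tau I}\,\mathrm dw\le\|a\|_A\|b\|_A .$$
Adding the first bound in (4) yields
$$|a^*(WK^ZW-K)b|\le2\|a\|_A\|b\|_A\qquad\text{for }\|Z\|\le1/(2T_1).$$

The expression inside the modulus is holomorphic in $Z$ and vanishes at $Z=0$. The Schwarz lemma, applied on the complex line through $Z$, improves the factor $2$ to $4T_1\|Z\|$. Finally, $4T_1\le T$ if $C_0\ge144C_1$. ∎

## B Proof of the lower bound in Theorem 3

We will construct data and a vector $v$ for which $|A(1)v|$ is bounded while $|v^TK'(1)v|$ is large. Let $d(x,x')=|x-x'|^2/2$ and $H=e^{-d}$. All measures below are real, signed and finitely supported. We write $[x]$ for the unit mass at $x$ and $\|\cdot\|_1$ for total variation.

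**Definition 2.** The *potential*, *load* and *energy* of a measure $\alpha$ are
$$H\alpha(x)=\sum_{x'}H(x,x')\alpha(x'),\qquad b_\alpha(x)=\alpha(x)\,H\alpha(x),$$
$$\mathcal E(\alpha)=\sum_{x,x'}\alpha(x)\alpha(x')\,d(x,x')H(x,x').$$

Loads and energies are quadratic in $\alpha$ and are preserved by rigid motions. Expanding $d$ gives
$$\mathcal E(\alpha)=\sum_x|x|^2b_\alpha(x)-Q(\alpha),\qquad Q(\alpha)=\sum_{x,x'}\alpha(x)\alpha(x')\langle x,x'\rangle H(x,x')\ge0.\tag{5}$$
We also write
$$\hat\alpha(x)=\alpha(x)e^{-|x|^2/2},\qquad F_\alpha(w)=\sum_x\hat\alpha(x)e^{\langle w,x\rangle},$$
so that $b_\alpha=\hat\alpha F_\alpha$.

Let $m$ be a large integer, and set
$$\ell=\sqrt m/6,\qquad p=\lceil4\log_2m\rceil,\qquad k=\lfloor m/\log m\rfloor.$$
The plan is to pass a unit of load down a tree of depth $k$. Each level will contribute energy about $\ell^2$, while the loads at intermediate levels cancel.

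### B.1 One edge

**Lemma 3.** *There is a measure $\alpha$ on $[0,\ell]$ with at most $2m$ atoms, each of size at most $e^{\mathcal O(m\log m)}$, such that $b_\alpha=[\ell]+\mu$. Here $\mu$ is supported on $\{1,\dots,p\}$, and*
$$\|\mu\|_1\le e^{\mathcal O(\log^2m)},\qquad\mu(\mathbb R)=-1+\mathcal O(m^{-3}),\qquad Q(\alpha)=\mathcal O(1/m).$$

*Proof.* Let $\mathcal F$ be the Fock space of entire functions, with $\|F\|^2=\pi^{-1}\int_{\mathbb C}|F(w)|^2e^{-|w|^2}\mathrm dw$. The monomials are orthogonal with $\|w^j\|^2=j!$, and $e^{wx}$ represents evaluation at a real point $x$.

Call the points $i/m^2$, $1\le i\le m$, the *nodes*, and put
$$\omega(w)=(m!)^{-1/2}\prod_{i=1}^m(w-i/m^2).$$
Let $\mathcal G$ be the space of entire $G$ with finite norm $\|G\|_{\mathcal G}=\|\omega G\|$. It is isometric to the closed subspace of $\mathcal F$ that vanishes at the nodes.

Expanding $\omega$ gives $\|1\|_{\mathcal G}\le(1+1/m)^m\le e$. For $|w|\ge1$ we have $|\omega(w)|\ge|w|^m/(4\sqrt{m!})$. So for $G=\sum_jG_jw^j$,
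$$\|G\|_{\mathcal G}^2\ge\frac1{16\,m!}\sum_j|G_j|^2\int_1^\infty s^{m+j}e^{-s}\,\mathrm ds\ge\frac1{32}\sum_j|G_j|^2m^j .$$
By Cauchy–Schwarz,
$$|G(w)|\le7\|G\|_{\mathcal G}\qquad\text{for }|w|\le\sqrt m/2=3\ell.\tag{6}$$
In particular, evaluation at $\ell$ has norm between $1/e$ and $7$ on $\mathcal G$.

Let $\beta(G)$ be $G(\ell)$ minus the value at $\ell$ of the polynomial interpolating $G$ at $1,\dots,p$. This is a measure on $\{1,\dots,p,\ell\}$ with $\|\beta\|_1\le1+p\ell^p$. The residue theorem gives
$$\beta(G)=\frac1{2\pi \mathrm i}\oint_{|w|=3\ell}\frac{G(w)}{w-\ell}\prod_{j=1}^p\frac{\ell-j}{w-j}\,\mathrm dw .$$
By (6), $\beta$ has norm at most $11\cdot2^{-p}\le11m^{-4}$ on $\mathcal G$.

Put $\eta=m^{-3}$, and from now on let $G\in\mathcal G$ represent the functional $\gamma=\beta+\eta[\ell]$. By conjugation symmetry $G$ is real on $\mathbb R$. For large $m$,
$$\|G\|_{\mathcal G}=\mathcal O(\eta),\qquad G(\ell)\ge\eta e^{-2}-77m^{-4}\ge\eta/8 .$$

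The function $\omega(w)G(w)-\sum_x\gamma(x)\omega(x)^{-1}e^{wx}$ is orthogonal to every element of $\mathcal F$ that vanishes at the nodes. It is therefore a real linear combination of the functions $e^{wx}$ with $x$ a node. Hence $\omega G=F_\alpha$ for a measure $\alpha$ such that $\hat\alpha$ equals $\gamma/\omega$ plus a measure on the nodes.

Since $F_\alpha$ vanishes at the nodes, $b_\alpha=\gamma G$. Consequently
$$b_\alpha(\ell)\ge\eta/8,\qquad\sum_xb_\alpha(x)=\|F_\alpha\|^2=\mathcal O(\eta^2),\qquad\|b_\alpha\|_1=\mathcal O(\eta\,p\,\ell^p).$$
Divide $\alpha$ by $\sqrt{b_\alpha(\ell)}$. This gives the claims about $\mu$, and now $\|F_\alpha\|^2=\mathcal O(m^{-3})$.

The support of $\alpha$ has at most $2m$ points, separated by at least $m^{-2}$. If $P_x$ is the Lagrange polynomial for $x$ on this support, then
$$|\hat\alpha(x)|=|\langle P_x,F_\alpha\rangle|\le\|P_x\|\le\sqrt{(2m)!}\,\big(m^2(1+\ell)\big)^{2m}.$$
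This bounds the atoms. Finally, apply (3) with exponent $1$, $\rho=\ell$ and $r=m$ to get
$$Q(\alpha)\le m^2\Big(\|F_\alpha\|^2+2^{-m^2}e^{\mathcal O(m\log m)}\Big)=\mathcal O(1/m).\qquad∎$$

### B.2 One vertex

The load $\mu$ is large, but it lies close to the origin. With many orthogonal edges it can be cancelled at almost no cost in $Q$.

**Lemma 4.** *For some integer $\Delta\le e^{\mathcal O(\log^2m)}$ there are $\Delta+1$ measures on the union of the segments $[0,\ell e_s]\subset\mathbb R^\Delta$, $1\le s\le\Delta$, with the following properties. Their atoms have size at most $e^{\mathcal O(m\log m)}$, their energies sum to at least $\ell^2/2$, and their loads sum to*
$$\frac1\Delta\sum_{s=1}^\Delta[\ell e_s]-[0]$$
*up to an error $\mathcal O(m^{-2})$ in total variation.*

*Proof.* Let $\Delta=\lceil m^4p^2e^{p^2}(1+\|\mu\|_1)^2\rceil$. On each axis place the measure from Lemma 3, multiplied by $\Delta^{-1/2}$. The loads of these measures sum to $\Delta^{-1}\sum_s[\ell e_s]+\bar\mu$, where $\bar\mu$ is the average of the copies of $\mu$ on the axes. Their values of $Q$ sum to $\mathcal O(1/m)$.

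Define the last measure by
$$\hat\alpha_0=m\big(\mu(\mathbb R)[0]-\bar\mu\big)+m^{-1}[0].$$
Then
$$F_{\alpha_0}(0)=\frac1m,\qquad F_{\alpha_0}(ie_s)=\frac1m-\frac m\Delta\sum_{j=1}^p\mu(j)(e^{ij}-1)\quad(1\le i\le p).$$
By the choice of $\Delta$, the load of $\alpha_0$ is within $2m^{-2}$ of $\mu(\mathbb R)[0]-\bar\mu$ in total variation. Moreover,
$$Q(\alpha_0)=\frac{m^2}\Delta\sum_{i,j=1}^p\mu(i)\mu(j)\,ij\,e^{ij}\le m^{-2}.$$

Adding the loads proves the claim about them, and the error is supported within distance $p$ of the origin. By (5), the total energy is $\ell^2+\mathcal O(p^2m^{-2})-\mathcal O(1/m)$. ∎

### B.3 The tree

Take a complete $\Delta$-ary tree of depth $k$. Embed it with the root at the origin and each edge a segment of length $\ell$ parallel to its own coordinate axis. At every vertex of depth $j<k$, place a copy of the family from Lemma 4 on the edges to its children, multiplied by $\Delta^{-j/2}$.

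The loads telescope. We obtain measures $\alpha^{(1)},\dots,\alpha^{(M)}$ whose total load $b$ and total energy satisfy
$$\|b\|_1\le2+\mathcal O(k/m^2)\le3,\qquad\sum_s\mathcal E(\alpha^{(s)})\ge k\ell^2/2 .$$

We next merge these measures into one, using $M$ extra dimensions. Let $\mathcal X$ be the union of their supports, and put $a(x)=(\alpha^{(s)}(x))_{s\le M}$. Choose $R=e^{\mathcal O(m\log m)}$ exceeding $m$, $M$, $|\mathcal X|$ and every $|a(x)|$. With $\varepsilon=R^{-3}$, define
$$\alpha^*=\frac1{2\varepsilon}\sum_{x\in\mathcal X}\Big([(x,\varepsilon a(x))]-[(x,-\varepsilon a(x))]\Big).$$

Under the kernel $e^{-\lambda d}$, the potential of $\alpha^*$ at $(x,\pm\varepsilon a(x))$ is
$$\pm\frac1\varepsilon\sum_{x'}e^{-\lambda d(x,x')}e^{-\lambda\varepsilon^2(|a(x)|^2+|a(x')|^2)/2}\sinh\big(\lambda\varepsilon^2\langle a(x),a(x')\rangle\big).$$
Near $\lambda=1$ this equals
$$\pm\varepsilon\sum_{x'}e^{-\lambda d(x,x')}\Big(\lambda\langle a(x),a(x')\rangle+\mathcal O(\varepsilon^2R^4)\Big),$$
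and the $\lambda$-derivative of the error term obeys the same bound. The errors summed over all pairs $x,x'$ are $\mathcal O(\varepsilon^2R^6)=\mathcal O(1)$. Since energy is minus the derivative of the quadratic form at $\lambda=1$, we conclude that
$$\|b_{\alpha^*}\|_1=\mathcal O(1),\qquad\sum_{z\in\operatorname{supp}\alpha^*}H\alpha^*(z)^2=\mathcal O(1),\qquad\mathcal E(\alpha^*)\ge k\ell^2/2-\mathcal O(1).\tag{7}$$

### B.4 From a measure to a data set

We attach $n_z$ data points to each atom $z$ of $\alpha^*$. For either kernel and any multiplicities, the points can be placed so that two distinct points attached to $z$ and $z'$, possibly with $z=z'$, have kernel value
$$\exp\big(-\lambda(d(z,z')+\kappa_z+\kappa_{z'})\big).\tag{8}$$
Here the numbers $\kappa_z\in[0,\ell^2]$ do not depend on the multiplicities. For the Gaussian kernel, repeat the point $z/\sqrt2$ and take $\kappa_z=0$.

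For the Laplace kernel, note that the atoms lie in a box with sides $[0,\ell]$ in the tree coordinates and $[-\varepsilon R,\varepsilon R]$ in the extra coordinates. For each data point attached to $z$, independently draw a random corner $\Xi$ of this box with mean $z$. On corners, $\frac12|\Xi-\Xi'|^2$ is a weighted $\ell_1$ distance. The probability space is finite, so the expectation of this quantity is an $\ell_1$ distance in some $\mathbb R^D$.

By independence, that distance has the form required in (8), with $\kappa_z=\frac12\mathbb E|\Xi-z|^2$. Each atom has at most one tree coordinate outside $\{0,\ell\}$, so $\kappa_z\le\ell^2/8+M\varepsilon^2R^2\le\ell^2$.

Now put
$$\tilde\alpha_z=e^{\kappa_z}\alpha^*(z),\qquad\tilde f_z=e^{-\kappa_z}H\alpha^*(z),\qquad n_z=\Big\lceil\frac{|\tilde\alpha_z|}{|\tilde f_z|+1/\|\tilde\alpha\|_1}\Big\rceil .$$
The number of data points is at most $2R+\|\tilde\alpha\|_1^2=e^{\mathcal O(m\log m)}$.

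Let $v_i=\tilde\alpha_z/n_z$ for each point $i$ attached to $z$. By (8),
$$[K(1)v]_i=\tilde f_z+(1-e^{-2\kappa_z})v_i.$$
The choice of $n_z$ gives
$$|v|^2\le\|b_{\alpha^*}\|_1+1,\qquad\sum_zn_z\tilde f_z^2\le\|b_{\alpha^*}\|_1+\sum_z\tilde f_z^2 .$$
By (7), the vector $y=A(1)v$ therefore has norm $\mathcal O(1)$. On the other hand,
$$\frac{\mathrm d}{\mathrm d\lambda}\,y^TA(\lambda)^{-1}y\,\Big|_{\lambda=1}=-v^TK'(1)v=\mathcal E(\alpha^*)+2\sum_z\kappa_zb_{\alpha^*}(z)-\mathcal O(|v|^2).$$
By (7), this is at least $k\ell^2/2-\mathcal O(\ell^2)=\Omega(m^2/\log m)$.

Given a large $N$, take $m$ to be a small constant multiple of $\log N/\log\log N$, rounded to an integer, so that the construction uses at most $N$ points. Add the remaining points far from the others and from each other, which changes the derivative by an arbitrarily small amount. Then
$$\mathcal S(N)=\Omega\Big(\frac{m^2}{\log m}\Big)=\Omega\Big(\frac{\log^2N}{(\log\log N)^3}\Big).\qquad∎$$
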